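\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rch}{rch}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\slope}{slope}
\DeclareMathOperator{\avg}{avg}

\title{How Much Reach Survives a Bi-Lipschitz Map?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a map multiplies the pairwise distances on a closed smooth submanifold of $\R^n$, of reach $\tau$, by factors between $l$ and $u$. For a linear map onto $\R^m$ with $m<n$, Eftekhari and Wakin showed that the image has reach at least $\sigma_{\min}^2l^2\tau/\sigma_{\max}^3$. We strengthen this in three ways. First, for linear maps we raise the bound to $l\,l_{\T}\,\tau/\sigma_{\max}$, where $l_{\T}\ge l$ is the least stretch of a tangent vector. This is sharp when $l_{\T}=l$. Second, for arbitrary maps, which may destroy the reach, we determine the exact worst-case $\mu$-reach of the image for every $\mu\in[0,1)$. It involves neither singular values nor dimensions, and for the weak feature size ($\mu=0$) it is positive exactly when $u/l<\pi/2$. Third, for Gaussian matrices with the usual number of rows for a stable embedding, we replace the loss factor $\sqrt{m/n}$ by $1/(1+\epsilon)$, with high probability, for the pointwise reach outside a fraction $e^{-c\epsilon^2m}$ of the manifold. An exceptional set is unavoidable.
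\end{abstract}

\noindent{\bf Keywords.} Manifolds, reach, $\mu$-reach, weak feature size, bi-Lipschitz maps, random projections.

\medskip
\noindent{\bf AMS Subject Classification.} 28A75, 53A07, 57R40, 60D05, 94A12.

\section{Introduction}\label{sec:intro}

Consider a smooth, compact, boundary-less $k$-dimensional submanifold $\M\subset\R^n$, with $k\ge1$, and a map $\Phi:\M\to\R^m$ for which
\begin{equation}\label{eq:bilip}
l\,\|x-y\|\le\|\Phi(x)-\Phi(y)\|\le u\,\|x-y\|,\qquad\forall x,y\in\M,
\end{equation}
where $0<l\le u<\infty$ and the norm is Euclidean. Many guarantees for learning a manifold from samples depend on its reach, so it matters how much reach is left after $\Phi$ is applied. Eftekhari and Wakin \cite{EW} showed that a nonlinear near-isometry can leave arbitrarily little. Their main theorem states that if $\Phi$ is a linear map of rank $m\le n$, with nonzero singular values in $[\sigma_{\min},\sigma_{\max}]$, then
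\begin{equation}\label{eq:EW}
\frac{\rch(\Phi(\M))}{\rch(\M)}\ge
\begin{cases}\sigma_{\min}^2/\sigma_{\max},&m=n,\\[2pt] \sigma_{\min}^2l^2/\sigma_{\max}^3,&m<n.\end{cases}
\end{equation}
Singular values describe $\Phi$ on all of $\R^n$ and may be huge even when $l,u\approx1$. For a Gaussian matrix, the right side of \eqref{eq:EW} is only about $\sqrt{m/n}$. This leads to the following.
\begin{itemize}
\item {\bf Question:} Which part of the loss in \eqref{eq:EW} is real, and what can be guaranteed without any reference to singular values?
\end{itemize}
We give three answers.
\begin{enumerate}
\item For linear maps, $\sigma_{\min}$ is not needed, and one factor $l$ can be replaced by a constant that involves tangent vectors only (Theorem \ref{thm:linear}). The factor $1/\sigma_{\max}$ is real.
\item The $\mu$-reach is a standard relaxation of the reach, which it approaches as $\mu\uparrow1$. For every $\mu\in[0,1)$, we find the best lower bound on the $\mu$-reach of $\Phi(\M)$ that follows from \eqref{eq:bilip} and $\rch(\M)$ (Theorem \ref{thm:mu}). The map need not be linear or differentiable. For fixed $\mu$, the bound tends to $\rch(\M)$ as $l,u\to1$.
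\item For Gaussian matrices with the usual number of rows, the loss of $\sqrt{m/n}$ is, with high probability, confined to an exponentially small part of $\M$. Over the remainder, the normal bundle of $\Phi(\M)$ is embedded up to radius $\rch(\M)/(1+\epsilon)$ (Theorem \ref{thm:gauss}).
\end{enumerate}

Section \ref{sec:concepts} collects the definitions and the known facts that we use. Section \ref{sec:results} states the results and their tightness, Section \ref{sec:discussion} compares them with earlier work, and Section \ref{sec:apps} returns to dimensionality reduction. The proofs are in the appendices.

\section{Necessary Concepts}\label{sec:concepts}

We write $\T_x\M$ for the tangent subspace at $x$, $B(x,r)$ for an open ball, and $\sinc t=(\sin t)/t$. The letters $c,C$ denote positive absolute constants.

The \emph{reach} of a compact set $\X$ is the supremum of all $r$ such that every point at distance less than $r$ from $\X$ has a unique nearest point in $\X$. For a manifold, it is the infimum of a pointwise quantity.

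\begin{definition}\textbf{(Pointwise reach)}
For $x\in\M$, define $\rho(\M,x)$ by
\[
\frac1{\rho(\M,x)}=\sup_{y\in\M\setminus\{x\}}\frac{2\dist(y-x,\T_x\M)}{\|y-x\|^2}.
\]
\end{definition}

If $\nu$ is normal at $x$ and $\|\nu\|<\rho(\M,x)$, then expanding $\|y-x-\nu\|^2$ shows that $x$ is the unique nearest point of $\M$ to $x+\nu$.\footnote{A spherical version of $\rho$ is used in \cite{AKTW}. It should not be confused with the distance from $x$ to the medial axis, which can be smaller.} Federer's criterion \cite[Theorem 4.18]{Fed} reads
\begin{equation}\label{eq:federer}
\rch(\M)=\inf_{x\in\M}\rho(\M,x).
\end{equation}
We need two more facts, valid for every compact $\X$ with $\rch(\X)\ge1$. If $p$ is the nearest point of $\X$ to $z$ and $\|z-p\|<1$, then \cite[Theorem 4.8(7)]{Fed}
\begin{equation}\label{eq:support}
\langle z-p,y-p\rangle\le\tfrac12\|z-p\|\,\|y-p\|^2,\qquad\forall y\in\X.
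\end{equation}
If $x,y\in\X$ and $\|x-y\|<2$, then the infimum $d_{\X}(x,y)$ of the lengths of paths in $\X$ from $x$ to $y$ satisfies \cite[Theorem 1]{BLW}
\begin{equation}\label{eq:path}
d_{\X}(x,y)\le2\arcsin\frac{\|x-y\|}2=\arccos\Big(1-\frac{\|x-y\|^2}2\Big).
\end{equation}

The reach is sensitive to any point with two nearest points, however small the angle between them. The next notion, due to Chazal, Cohen-Steiner and Lieutier \cite{CCL}, disregards small angles. We follow the convention of \cite{ABL}.

\begin{definition}\textbf{($\mu$-reach)}
For a compact set $\X$ and $z\notin\X$, let $\Gamma(z)$ be the set of nearest points to $z$ in $\X$. For $\mu\in[0,1)$, put
\[
\slope(z)=\frac{\dist(z,\conv\Gamma(z))}{\dist(z,\X)},\qquad
\rch_\mu(\X)=\inf\{\dist(z,\X):z\notin\X,\ \slope(z)\le\mu\}.
\]
\end{definition}

The slope is the norm of the generalized gradient of $\dist(\cdot,\X)$. It equals $1$ exactly when $z$ has a unique nearest point, so $\rch_\mu(\X)\downarrow\rch(\X)$ as $\mu\uparrow1$. The number $\rch_0(\X)$ is the \emph{weak feature size}.

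Finally, the \emph{Gaussian width} of $A\subset\R^n$ is $w(A)=\E\sup_{a\in A}|\langle g,a\rangle|$, where $g$ is a standard Gaussian vector. We write $w_{\M}$ for the width of the set of unit secants $(x-y)/\|x-y\|$ of $\M$. It is known \cite{IST} that
\begin{equation}\label{eq:width}
w_{\M}^2\le Ck\log\Big(2+\frac{\sqrt k\,\vol_k(\M)^{1/k}}{\rch(\M)}\Big).
\end{equation}

\section{Results}\label{sec:results}

Unless stated otherwise, $\M$ is as in Section \ref{sec:intro}. If $\Phi$ is linear and satisfies \eqref{eq:bilip}, then $\Phi(\M)$ is a smooth submanifold with tangent subspaces $\Phi\T_x\M$ \cite{EW}. Unit tangent vectors are limits of unit secants, so
\[
l_{\T}:=\min\{\|\Phi v\|:x\in\M,\ v\in\T_x\M,\ \|v\|=1\}\ge l.
\]
Our first result is proved in Appendix \ref{app:linear}.

\begin{theorem}\label{thm:linear}\textbf{\emph{(Reach under a linear map)}}
Let $\Phi:\R^n\to\R^m$ be linear, with largest singular value $\sigma_{\max}$, and suppose that \eqref{eq:bilip} holds. Then
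\[
\rch(\Phi(\M))\ge\frac{l\,l_{\T}}{\sigma_{\max}}\cdot\rch(\M)\ge\frac{l^2}{\sigma_{\max}}\cdot\rch(\M).
\]
\end{theorem}

When $m<n$, this improves \eqref{eq:EW} by the factor $(\sigma_{\max}/\sigma_{\min})^2(l_{\T}/l)$. When $m=n$, it contains \eqref{eq:EW}, because \eqref{eq:bilip} then holds with $l=\sigma_{\min}$.

We next drop every assumption on the map except \eqref{eq:bilip}. The following theorem is proved in Appendix \ref{app:mu}.

\begin{theorem}\label{thm:mu}\textbf{\emph{($\mu$-reach under an arbitrary bi-Lipschitz map)}}
Let $\M\subset\R^n$ be any compact set with $\rch(\M)\ge\tau>0$, and let $\Phi:\M\to\R^m$ satisfy \eqref{eq:bilip}. Let $\mu=\cos\beta$ with $\beta\in(0,\pi/2]$, and suppose that $u/l<\beta/\sin\beta$. Define $\alpha\in(0,\beta]$ by
\begin{equation}\label{eq:alpha}
\sinc\alpha=\frac ul\,\sinc\beta.
\end{equation}
Then
\begin{equation}\label{eq:mu}
\rch_\mu(\Phi(\M))\ge\frac{u\,\alpha}{\beta}\cdot\tau=\frac{l\sin\alpha}{\sin\beta}\cdot\tau.
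\end{equation}
In particular, whenever $6\log(u/l)<\beta^2$,
\begin{equation}\label{eq:explicit}
\rch_\mu(\Phi(\M))\ge u\tau\sqrt{1-\frac{6\log(u/l)}{\beta^2}}.
\end{equation}
\end{theorem}

Known properties of the $\mu$-reach turn this into statements about topology and about the reach itself. They are derived in Appendix \ref{app:cor}.

\begin{corollary}\label{cor:thick}\textbf{\emph{(Neighborhoods and thickenings)}}
Let $\M$ be a compact set with $\rch(\M)\ge\tau>0$, and let $\Phi$ satisfy \eqref{eq:bilip}.
\begin{enumerate}
\item[(a)] Suppose that $u/l<\pi/2$, and define $\alpha\in(0,\pi/2]$ by $\sinc\alpha=2u/(\pi l)$. For $0<r<l\tau\sin\alpha$, the open $r$-neighborhood of $\Phi(\M)$ deformation retracts onto $\Phi(\M)$.
\item[(b)] Suppose that $\epsilon:=\log(u/l)>0$ and $\sqrt{6\epsilon}\le\eta<1$. Then there is a compact set $\Y\supset\Phi(\M)$, homotopy equivalent to $\M$, such that
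\[
\rch(\Y)\ge(1-\eta)\,u\tau,\qquad\max_{z\in\Y}\dist(z,\Phi(\M))\le\frac{6\epsilon}{\eta}\,u\tau.
\]
\end{enumerate}
\end{corollary}

So a near-isometry may destroy the reach, but a slight thickening restores almost all of it. We do not claim that $\Y$ is a $k$-dimensional manifold.

For random matrices, much can be said about the pointwise reach of the image itself. By a \emph{Gaussian matrix} we mean an $m\times n$ matrix with independent $\mathcal N(0,1/m)$ entries. The next result is proved in Appendix \ref{app:gauss}.

\begin{theorem}\label{thm:gauss}\textbf{\emph{(Pointwise reach under a Gaussian matrix)}}
There are absolute constants $c,C>0$ with the following property. Let $\epsilon\in(0,1)$ and let $\Phi$ be a Gaussian matrix with $m\ge Cw_{\M}^2/\epsilon^2$ rows. With probability at least $1-8e^{-c\epsilon^2m}$, \eqref{eq:bilip} holds with $l=1-\epsilon$ and $u=1+\epsilon$, and there is a set $\mathbb B\subset\M$ with $\vol_k(\mathbb B)\le e^{-c\epsilon^2m}\vol_k(\M)$ such that
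\begin{equation}\label{eq:gauss}
\left|\frac1{\rho(\Phi(\M),\Phi x)}-\frac1{\rho(\M,x)}\right|\le\frac{\epsilon}{\rch(\M)},\qquad\forall x\in\M\setminus\mathbb B.
\end{equation}
In particular, $\rho(\Phi(\M),\Phi x)\ge\rch(\M)/(1+\epsilon)$ for all $x\in\M\setminus\mathbb B$.
\end{theorem}

Neither $n$ nor any bound on third derivatives of $\M$ enters the statement. Our last result, proved in Appendix \ref{app:tight}, says in what sense each theorem is best possible.

\begin{proposition}\label{prop:tight}\textbf{\emph{(Tightness)}}
Fix $k\ge1$. All manifolds below are smooth, compact, boundary-less and $k$-dimensional.
\begin{enumerate}
\item[(a)] Let $n\ge2k+3$, and let $\Phi$ be any $m\times n$ matrix. List its singular values as $\sigma_1\ge\dots\ge\sigma_n$, padded with zeros. Suppose that $0<l<u$ and $\sigma_{n-k}\le l\le\sigma_{k+2}$. Over all manifolds satisfying \eqref{eq:bilip} and $l_{\T}=l$, the infimum of $\rch(\Phi(\M))/\rch(\M)$ is $l^2/\sigma_{\max}$.
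\item[(b)] Let $0<l<u$ and $\mu=\cos\beta$ with $\beta\in(0,\pi/2]$. Over all manifolds and maps satisfying \eqref{eq:bilip}, the infimum of $\rch_\mu(\Phi(\M))/\rch(\M)$ is $u\alpha/\beta$ if $u/l<\beta/\sin\beta$, and is $0$ otherwise. The infimum is the same for linear maps of rank $m$ with $m\le k+3$ and $n=m+2$.
\item[(c)] Let $m\ge k+2$ and $n\ge2m$. There is a manifold $\M\subset\R^n$ with $w_{\M}\le2\sqrt k$ for which a Gaussian matrix has the following property with probability at least $1-2e^{-cm}$: if it is bi-Lipschitz on $\M$, then $\rch(\Phi(\M))\le C\sqrt{m/n}\cdot\rch(\M)$.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:discussion}

The stability of the reach goes back to Federer \cite[Theorem 4.19]{Fed}, who treated bi-Lipschitz maps of the ambient space with Lipschitz derivative. That setting excludes maps with a nullspace. The weaker bound $l^2/\sigma_{\max}$ in Theorem \ref{thm:linear} follows at once from \eqref{eq:federer}. For orthogonal projections, this use of \eqref{eq:federer} appears in \cite{FMN} and \cite[Lemma 3.3]{FILN}, and we claim no novelty for it. What we add in the linear case is the factor $l_{\T}$ and Proposition \ref{prop:tight}(a), which shows that knowing the entire matrix does not help in the stated range. We do not determine the best constant when $l_{\T}>l$.

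Theorem \ref{thm:linear} also closes the gap in an example of \cite{EW}. There, a tilted unit circle is mapped to an ellipse of reach $(\cos^2\theta)/2$, with $\sigma_{\min}=1$, $\sigma_{\max}=2$ and $l=\cos\theta$. The bound \eqref{eq:EW} gives $(\cos^2\theta)/8$, whereas Theorem \ref{thm:linear} is exact.

The closest precedents for Theorem \ref{thm:mu} that we know are due to Sheehy \cite{She} and to Arya, Boissonnat, Dutta and Lotz \cite{ABDL}. They show that linear near-isometries approximately preserve the persistent homology of distance functions. Such a statement allows short-lived critical points at every scale, so it bounds neither the weak feature size nor the $\mu$-reach. Theorem \ref{thm:mu} rules these critical points out, up to the optimal radius.

Its proof borrows three ideas. The first is the expression of a variance through pairwise distances, familiar from Kirszbraun's theorem and used in \cite{ABDL}. The second is that convex combinations stay near a set of positive reach, as in \cite{ALS}. The third is Gromov's observation that a path around an empty ball must be long \cite{Gro}, which also underlies \cite{BLW,ABL}. We apply the third idea to paths issuing from one central point and average with Jensen's inequality. This gives the exact constant however many nearest points there are.

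The reach of a manifold is the smaller of its weak feature size and its least radius of curvature \cite{AKC}. Theorem \ref{thm:mu} with $\mu=0$ therefore shows that a smooth near-isometry can reduce the reach substantially only by creating curvature, and never by creating a bottleneck. When $l=u=1$, we have $\alpha=\beta$, and letting $\mu\uparrow1$ for $\Phi$ and its inverse recovers the invariance of reach under exact isometries \cite{EW}.

Earlier analyses of random projections of manifolds \cite{BW,EW2,IST} control unit secants, which are first-order data. The pointwise reach is a second-order quantity, and Proposition \ref{prop:tight}(c) shows that it cannot be controlled uniformly. To control it at most points, we combine a standard deviation inequality for Gaussian matrices with a maximal-function bound on Taylor remainders, in the manner of Calder\'on and Zygmund \cite{CZ}.

\section{Applications in Dimensionality Reduction}\label{sec:apps}

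Suppose that signals on $\M$ are measured with a Gaussian matrix. By \eqref{eq:width}, Theorem \ref{thm:gauss} applies once
\[
m\ge\frac{Ck}{\epsilon^2}\log\Big(2+\frac{\sqrt k\,\vol_k(\M)^{1/k}}{\rch(\M)}\Big).
\]
The bound \eqref{eq:EW} suggests that inference in the measurement space must work at the scale $\sqrt{m/n}\cdot\rch(\M)$, which vanishes as the signal length grows. For two common tasks, the relevant scale is instead $\rch(\M)$.

The first task is denoising by nearest-point projection. On the event of Theorem \ref{thm:gauss}, a signal $x$ drawn uniformly from $\M$ avoids $\mathbb B$ with probability at least $1-e^{-c\epsilon^2m}$. In that case, projection onto $\Phi(\M)$ exactly removes every normal perturbation of $\Phi x$ of length less than $\rch(\M)/(1+\epsilon)$.

The second task is topological inference. For small $\epsilon$, Corollary \ref{cor:thick}(a) shows that all neighborhoods of $\Phi(\M)$ of radius up to $(1-C\epsilon)\rch(\M)$ have the homotopy type of $\M$. This uses only \eqref{eq:bilip}, so it applies equally to sparse, structured or nonlinear embeddings.

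\appendix

\section{Proof of Theorem \ref{thm:linear}\\(Reach Under a Linear Map)}\label{app:linear}

Take $x,y\in\M$ such that $e=y-x\notin\T_x\M$, and choose a unit vector $v\in\T_x\M$ with $\dist(e,\R v)=\dist(e,\T_x\M)$. Let $s_1\ge s_2\ge0$ be the singular values of $\Phi$ restricted to the plane spanned by $e$ and $v$. Comparing the areas of the parallelograms spanned by $e,v$ and by $\Phi e,\Phi v$ gives
\[
\|\Phi v\|\dist(\Phi e,\R\Phi v)=s_1s_2\dist(e,\T_x\M).
\]
Now $s_1\le\sigma_{\max}$, $s_2\le\|\Phi e\|/\|e\|$ and $\|\Phi v\|\ge l_{\T}$. Hence
\[
\frac{2\dist(\Phi e,\Phi\T_x\M)}{\|\Phi e\|^2}
\le\frac{\sigma_{\max}}{l_{\T}}\cdot\frac{2\dist(e,\T_x\M)}{\|e\|\,\|\Phi e\|}
\le\frac{\sigma_{\max}}{l\,l_{\T}}\cdot\frac{2\dist(e,\T_x\M)}{\|e\|^2}.
\]
For nonzero $e\in\T_x\M$ the left side vanishes. The theorem now follows from \eqref{eq:federer}.

\section{Proof of Theorem \ref{thm:mu}\\($\mu$-Reach Under an Arbitrary Bi-Lipschitz Map)}\label{app:mu}

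We use one elementary fact repeatedly. For $\kappa>1$,
\begin{equation}\label{eq:q}
q_\kappa(t):=\frac{\sin\kappa t}{\sin t}\quad\text{is decreasing on }(0,\pi/\kappa],\qquad q_\kappa(0^+)=\kappa.
\end{equation}
Indeed, its logarithmic derivative is $\kappa\cot\kappa t-\cot t$, and $t\cot t$ decreases on $(0,\pi)$.

Rescaling both spaces, we may take $\tau=1$. The two expressions in \eqref{eq:mu} agree by \eqref{eq:alpha}. Suppose that \eqref{eq:mu} fails. Then some $z\notin\Phi(\M)$ has
\[
R:=\dist(z,\Phi(\M))<\frac{u\alpha}\beta\le l,\qquad\slope(z)=\cos\beta',\quad\beta'\in[\beta,\pi/2].
\]
Put $\kappa=u/R$, so that $\kappa>\beta/\alpha\ge1$. By the definition of the slope, there are finitely many $x_i\in\M$ and weights $\lambda_i\ge0$ of sum $1$ such that
\begin{equation}\label{eq:contact}
\|\Phi(x_i)-z\|=R,\qquad\Big\|\sum_i\lambda_i(\Phi(x_i)-z)\Big\|=R\cos\beta'.
\end{equation}

\subsection{First Step: A Central Point}

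Let $\bar x=\sum_i\lambda_ix_i$. By \eqref{eq:bilip} and \eqref{eq:contact},
\[
\sum_i\lambda_i\|x_i-\bar x\|^2=\frac12\sum_{i,j}\lambda_i\lambda_j\|x_i-x_j\|^2
\le\frac1{2l^2}\sum_{i,j}\lambda_i\lambda_j\|\Phi(x_i)-\Phi(x_j)\|^2=\frac{R^2\sin^2\beta'}{l^2}<1.
\]
Write the left side as $\sin^2a$ with $a\in[0,\pi/2)$, so that
\begin{equation}\label{eq:var}
l\sin a\le R\sin\beta'.
\end{equation}
Let $p$ be a nearest point of $\M$ to $\bar x$, and let $h=\|\bar x-p\|\le\sin a<1$. Then $\sum_i\lambda_i\|x_i-p\|^2=\sin^2a+h^2$. Averaging \eqref{eq:support} over $y=x_i$ gives $h^2\le\frac h2(\sin^2a+h^2)$. If $h>0$, this rearranges to $(1-h)^2\ge\cos^2a$. In either case $h\le1-\cos a$, and consequently
\begin{equation}\label{eq:center}
\sum_i\lambda_i\Big(1-\frac{\|x_i-p\|^2}2\Big)\ge1-\frac{\sin^2a+(1-\cos a)^2}2=\cos a.
\end{equation}

\subsection{Second Step: Paths Around the Empty Ball}

Define $G:(-\infty,1]\to[-1,1]$ by
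\[
G(t)=\begin{cases}\cos(\kappa\arccos t),&t\ge\cos(\pi/\kappa),\\-1,&t\le\cos(\pi/\kappa).\end{cases}
\]
For $0<\theta<\pi/\kappa$ we have $G'(\cos\theta)=\kappa q_\kappa(\theta)$. By \eqref{eq:q}, $G$ is nondecreasing and convex.

Let $\theta_i$ be the angle between $\Phi(p)-z$ and $\Phi(x_i)-z$. A path of length $L$ in $\M$ from $p$ to $x_i$ is mapped to a path of length at most $uL$ that avoids $B(z,R)$. The radial projection of the latter onto the unit sphere about $z$ has length at most $uL/R=\kappa L$. Thus $\theta_i\le\kappa\,d_{\M}(p,x_i)$, and \eqref{eq:path} gives
\[
\cos\theta_i\ge G\Big(1-\frac{\|x_i-p\|^2}2\Big).
\]
This also holds when $\|x_i-p\|\ge2$, because the right side is then $-1$. By \eqref{eq:contact} and the Cauchy--Schwarz inequality, followed by Jensen's inequality and \eqref{eq:center},
\[
\cos\beta'\ge\sum_i\lambda_i\cos\theta_i\ge G(\cos a).
\]
If $\kappa a\le\pi$, this says that $\beta'\le\kappa a$. If $\kappa a>\pi$, the same inequality is trivial.

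\subsection{Third Step: Conclusion}

Since $\beta'/\kappa\le a<\pi/2$, \eqref{eq:var} yields $l\sin(\beta'/\kappa)\le R\sin\beta'$. Together with \eqref{eq:q}, this gives
\[
\frac{l\kappa}u=\frac lR\le q_\kappa(\beta'/\kappa)\le q_\kappa(\beta/\kappa)=\frac{\sin\beta}{\sin(\beta/\kappa)}.
\]
Equivalently, $\sinc(\beta/\kappa)\le(u/l)\sinc\beta=\sinc\alpha$. Hence $\beta/\kappa\ge\alpha$, which contradicts $\kappa>\beta/\alpha$. This proves \eqref{eq:mu}.

For \eqref{eq:explicit}, recall that $-\log\sinc t=\sum_{j\ge1}c_jt^{2j}$ for $|t|<\pi$, where $c_1=1/6$ and all $c_j>0$. So $6\log(u/l)<\beta^2$ implies $u/l<\beta/\sin\beta$. Moreover,
\[
\log(u/l)=\log\sinc\alpha-\log\sinc\beta\ge\frac{\beta^2-\alpha^2}6 .
\]
Substituting the resulting lower bound on $\alpha$ into \eqref{eq:mu} gives \eqref{eq:explicit}.

\section{Proof of Corollary \ref{cor:thick}\\(Neighborhoods and Thickenings)}\label{app:cor}

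Let $\X=\Phi(\M)$, which is homeomorphic to $\M$, and let $d=\dist(\cdot,\X)$. We use two known facts, valid for $0<\mu<1$ and $0<s<\rch_\mu(\X)$ \cite[Theorem 12 and Corollary 15]{KSC}; the second builds on \cite{CCLT}. First, $\{d<s\}$ deformation retracts onto $\X$. Second, for $0<t<\mu s$, the \emph{double offset}
\[
\Y=\{z:\dist(z,\{d\ge s\})\ge t\}
\]
is homotopy equivalent to $\X$ and has reach at least $t$.

The right side of \eqref{eq:mu} is continuous in $\beta$. So in part (a) we have $r<\rch_\mu(\X)$ for some $\mu>0$, and the first fact applies.

For part (b), let $\beta^2=6\epsilon/\eta\le\eta$. Then $\mu=\cos\beta>\sqrt{1-\eta}$ and $1-\mu^2<\beta^2$. By \eqref{eq:explicit}, $\rch_\mu(\X)\ge u\tau\sqrt{1-\eta}$. Choose $s$ slightly below $u\tau\sqrt{1-\eta}$ and $t$ slightly below $\mu s$, so that
\[
t\ge(1-\eta)u\tau,\qquad s-\mu t\le\beta^2u\tau.
\]
Then $\Y$ is compact and $\X\subset\Y\subset\{d<s\}$. It remains to show that $d\le s-\mu t$ on $\Y$.

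Let $z\in\Y\setminus\X$, and let $z'$ maximize $d(z')-\mu\|z'-z\|$ over $\{d\le s\}$. Then $d(z')\ge d(z)>0$. Suppose that $d(z')<s$, so that $\slope(z')>\mu$. Let $v$ be the unit vector pointing to $z'$ from its nearest point in $\conv\Gamma(z')$. The derivative of $d$ at $z'$ in the direction $v$ is
\[
\min_{y\in\Gamma(z')}\frac{\langle v,z'-y\rangle}{d(z')}\ge\slope(z')>\mu,
\]
which contradicts maximality. Hence $d(z')=s$ and $\|z'-z\|\ge t$, and therefore $d(z)\le s-\mu t$.

\section{Proof of Theorem \ref{thm:gauss}\\(Pointwise Reach Under a Gaussian Matrix)}\label{app:gauss}

Normalize $\rch(\M)=1$. Let $P_x$ be the orthogonal projection onto the normal subspace at $x$, and put
\[
A_x=\Big\{\frac{2P_x(y-x)}{\|y-x\|^2}:y\in\M\setminus\{x\}\Big\}.
\]
Then $\sup_{\xi\in A_x}\|\xi\|=1/\rho(\M,x)\le1$. The main point is that $A_x$ has small width for most $x$.

\begin{lemma}\label{lem:width}
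For every $p\ge2k$, we have $w(A_x)\le C(w_{\M}+\sqrt p)$ outside a subset of $\M$ of volume at most $2e^{-p}\vol_k(\M)$.
\end{lemma}

\begin{proof}
\emph{Charts.} We first recall the standard graph charts. Fix $x_0\in\M$ and consider $\M\cap B(x_0,1/4)$. The second fundamental form has norm at most $1$, so the angle between two tangent subspaces is at most the geodesic distance between their base points \cite{BLW}. By \eqref{eq:path} and \eqref{eq:federer}, every tangent vector and every chord of this piece makes an angle at most $2\arcsin\frac18+\arcsin\frac14<\frac\pi4$ with $\T_{x_0}\M$.

Projection of this piece onto $x_0+\T_{x_0}\M\cong\R^k$ is therefore an injective local diffeomorphism. Its image meets $B(0,1/8)$ in a relatively open and closed set, because preimages of points of that ball lie within $\sqrt2/8<1/4$ of $x_0$. So the image contains the ball. We obtain a parametrization
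\[
\phi(a)=x_0+a+F(a),\qquad a\in B(0,1/8)\subset\T_{x_0}\M,
\]
of a part of $\M$ containing $\M\cap B(x_0,1/8)$, where $F(a)\perp\T_{x_0}\M$ and $\|DF\|\le1$. The vector $P_{\phi(a)}D^2F(a)(v,v)$ is the second fundamental form evaluated at $D\phi(a)v$, so its length is at most $2\|v\|^2$. By the angle bound, $\|D^2F(a)(v,v)\|\le2\sqrt2\|v\|^2\le3\|v\|^2$.

Let $r=1/32$, and take such charts at a maximal $r$-separated set of $J$ points of $\M$. The images of $B(0,r)$ cover $\M$, and the images of $B(0,r/3)$ are disjoint. Writing $|\cdot|$ for Lebesgue measure in $\R^k$, we get
\begin{equation}\label{eq:count}
J\,|B(0,r)|\le3^k\vol_k(\M).
\end{equation}

\emph{Reduction to Taylor remainders.} In one chart, let $x=\phi(a)$ with $\|a\|<r$, and set
\[
E_a=\Big\{\frac{F(b)-F(a)-DF(a)(b-a)}{\|b-a\|^2}:0<\|b-a\|<r\Big\}.
\]
Its elements have length at most $3/2$. If $\|y-x\|\ge r$, the corresponding element of $A_x$ is $P_x$ applied to a unit secant, times a scalar in $[0,64]$. If $\|y-x\|<r$, then $\|y-x_0\|<1/8$, so $y=\phi(b)$ with $\|b-a\|\le\|y-x\|$. Since $P_xD\phi(a)=0$, the corresponding element of $A_x$ is then $P_x$ applied to an element of $E_a$, times a scalar in $[0,2]$. Orthogonal projections do not increase Gaussian width, so
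\begin{equation}\label{eq:split}
w(A_x)\le64\,w_{\M}+2\,w(E_a).
\end{equation}

\emph{A maximal inequality.} For $g\in\R^n$, put $h=\langle g,F\rangle$ and $Z(a,g)=\sup_{\xi\in E_a}|\langle g,\xi\rangle|$. Let $\Lambda$ be the spectral norm of the Hessian of $h$ on $B(0,2r)$, extended by zero. Consider $B=B(a,s)$ with $s<r$, and a point $e$ in its closure. The ball $B_t=(1-t)e+tB$ lies in $B$ and has measure $t^k|B|$. Integrating along segments from $e$ and using H\"older's inequality and $p\ge2k$, we find
\[
\big\|\nabla h(e)-\avg_B\nabla h\big\|\le2s\int_0^1\avg_{B_t}\Lambda\,dt
\le2s\,(\avg_B\Lambda^p)^{1/p}\int_0^1t^{-k/p}\,dt\le4s\,(\avg_B\Lambda^p)^{1/p}.
\]
Hence $\|\nabla h(e)-\nabla h(a)\|\le8s(\avg_B\Lambda^p)^{1/p}$. Taking $s=\|b-a\|$ and integrating from $a$ to $b$ yields
\[
Z(a,g)^p\le8^p\sup_{s>0}\avg_{B(a,s)}\Lambda^p.
\]
The Hardy--Littlewood weak-type inequality, whose constant is at most $3^k$, now gives
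\begin{equation}\label{eq:weak}
|\{a\in B(0,r):Z(a,g)>8\lambda\}|\le3^k\lambda^{-p}\int_{B(0,2r)}\Lambda^p,\qquad\forall\lambda>0.
\end{equation}

\emph{Averaging over $g$.} Let $g$ be standard Gaussian, and take a $\frac14$-net of the unit sphere of $\R^k$ with at most $9^k$ points. Then $\Lambda(b)$ is at most twice the maximum of $|\langle g,D^2F(b)(v,v)\rangle|$ over $v$ in the net. Each of these Gaussian variables has standard deviation at most $3$, so
\[
\E\,\Lambda(b)^p\le9^k(6\sqrt p)^p\le(18\sqrt p)^p.
\]
With $\lambda=300\sqrt p$, \eqref{eq:weak} and Fubini's theorem give
\[
\int_{B(0,r)}\Pr[Z(a,g)>8\lambda]\,da\le6^k(0.06)^p\,|B(0,r)|.
\]
The function $Z(a,\cdot)$ is $\frac32$-Lipschitz and has mean $w(E_a)$. By the Gaussian Poincar\'e inequality its standard deviation is at most $\frac32$, so its mean and median differ by at most $\frac32$. Thus $w(E_a)>8\lambda+\frac32$ forces $\Pr[Z(a,g)>8\lambda]\ge\frac12$.

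The volume element of $\phi$ is at most $2^{k/2}$. Summing over the charts with \eqref{eq:count}, the points $\phi(a)$ with $w(E_a)>8\lambda+\frac32$ have total volume at most
\[
2\,(18\sqrt2)^k(0.06)^p\vol_k(\M)\le2e^{-p}\vol_k(\M),
\]
because $k\le p/2$. At all other points, \eqref{eq:split} gives the claim.
\end{proof}

We now use the matrix deviation inequality \cite[Theorem 9.1.1 and Exercise 9.1.8]{Ver}. For a fixed subset $A$ of the closed unit ball and $p>0$, with probability at least $1-2e^{-p}$,
\begin{equation}\label{eq:dev}
\sup_{\xi\in A}\big|\|\Phi\xi\|-\|\xi\|\big|\le C\,\frac{w(A)+\sqrt p}{\sqrt m}.
\end{equation}
Set $\delta=\epsilon/10$ and $p=2c\epsilon^2m$. Note that $w_{\M}\ge\sqrt{k/2}$, since the closure of the set of unit secants contains the unit sphere of a tangent subspace. Choose the constant $c$ of the theorem small and then its constant $C$ large. Then $p\ge2k$, and the right side of \eqref{eq:dev} is at most $\delta$ in each of the three applications below.

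Applying \eqref{eq:dev} to the unit secants gives an event $\Omega$, of probability at least $1-2e^{-p}$, on which \eqref{eq:bilip} holds with constants $1\pm\delta$.

Fix $x$ outside the exceptional set of Lemma \ref{lem:width}. Put $K=1/\rho(\M,x)\le1$, and choose $\xi_0\in A_x$ with $\|\xi_0\|\ge K-\delta$. Apply \eqref{eq:dev} to $A_x$ and to the unit sphere of $\T_x\M+\R\xi_0$. Since $\xi_0\perp\T_x\M$, with probability at least $1-4e^{-p}$ we have
\begin{equation}\label{eq:two}
\sup_{\xi\in A_x}\|\Phi\xi\|\le K+\delta,\qquad\dist(\Phi\xi_0,\Phi\T_x\M)\ge(1-\delta)\|\xi_0\|.
\end{equation}
On $\Omega$, if $\xi\in A_x$ corresponds to $y$, then
\[
\frac{2\dist(\Phi(y-x),\Phi\T_x\M)}{\|\Phi(y-x)\|^2}=\dist(\Phi\xi,\Phi\T_x\M)\cdot\frac{\|y-x\|^2}{\|\Phi(y-x)\|^2}.
\]
So $\Omega$ and \eqref{eq:two} together imply
\[
K-\epsilon\le\frac{(1-\delta)\|\xi_0\|}{(1+\delta)^2}\le\frac1{\rho(\Phi(\M),\Phi x)}\le\frac{K+\delta}{(1-\delta)^2}\le K+\epsilon.
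\]

On $\Omega$, let $\mathbb B$ be the set of points where the inequality in \eqref{eq:gauss} fails. It is jointly measurable in $(x,\Phi)$, since both reciprocals are lower semicontinuous. Lemma \ref{lem:width} and Fubini's theorem give $\E[\mathbf 1_\Omega\vol_k(\mathbb B)]\le6e^{-p}\vol_k(\M)$. By Markov's inequality, $\Omega$ holds and $\vol_k(\mathbb B)\le e^{-p/2}\vol_k(\M)$, except with probability at most $2e^{-p}+6e^{-p/2}\le8e^{-p/2}$. Since $p/2=c\epsilon^2m$, the theorem follows.

\section{Proof of Proposition \ref{prop:tight}\\(Tightness)}\label{app:tight}

The lower bounds on the infima are Theorems \ref{thm:linear} and \ref{thm:mu}, so only examples are needed.

\subsection{Parts (a) and (c)}

Let $E\subset\R^n$ be a subspace of dimension $k+1$, and let $S\subset E$ be the sphere of radius $\varrho$ about the origin. Let $h:E\to E^\perp$ be smooth, with $\|Dh\|\le1$ and $\|D^2h(v,v)\|\le L\|v\|^2$. Put $\Psi(x)=x+h(x)$ and $\M=\Psi(S)$. For $x,y\in S$, the vector $\Psi(y)-\Psi(x)$ is within $L\|y-x\|^2/2$ of $D\Psi(x)(y-x)$, and $y-x$ is within $\|y-x\|^2/(2\varrho)$ of $\T_xS$. Since $\Psi$ does not decrease distances, \eqref{eq:federer} gives
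\begin{equation}\label{eq:graph}
1/\rch(\M)\le L+2/\varrho.
\end{equation}

For (a), let $v_1,\dots,v_n$ be the right singular vectors of $\Phi$. For $1\le i\le k+1$, choose a unit vector $e_i$ in the span of $v_{1+i}$ and $v_{n+1-i}$ with $\|\Phi e_i\|=l$. The hypotheses make this possible and make these pairs of indices disjoint. On the span $E$ of the $e_i$, the map $\Phi$ is $l$ times an isometry. Also $v_1\perp E$ and $\Phi v_1\perp\Phi E$.

Take $\varrho=1/\delta$ and $h(x)=\delta^2\cos(\langle x,e_1\rangle/\delta)\,v_1$, with $\delta$ small. Then $\rch(\M)\ge1/(1+2\delta)$, and $\Phi$ stretches every chord by a factor in $[l,(l^2+\sigma_1^2\delta^2)^{1/2}]\subset[l,u]$. At $\Psi(\varrho e_2)$, the tangent subspace lies in $E$ and contains $e_1$, so $l_{\T}=l$. Move from $\varrho e_2$ a distance $t$ along $S$ in the direction $e_1$. As $t\to0$, the resulting chord of $\Phi(\M)$ has length $(1+o(1))\,lt$ and is at distance $(1+o(1))\,\sigma_1t^2/2$ from $\Phi E$. Thus $\rch(\Phi(\M))\le l^2/\sigma_1$. Letting $\delta\to0$ proves (a).

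For (c), take any $E$ and $\varrho=1$. Let $\{\nu_j\}$ be a finite $\frac12$-net of the unit sphere of $E^\perp$, and let $x_j\in S$ be distinct points. Let $\psi$ be a smooth, compactly supported, radial function with a fixed profile, equal to $\|x\|^2/2$ near $0$. Put
\[
h(x)=\delta^2\sum_j\psi\Big(\frac{x-x_j}\delta\Big)\nu_j.
\]
For small $\delta$ the supports are disjoint, so $\rch(\M)\ge c$ by \eqref{eq:graph}. The unit secants lie within $O(\delta)$ of $E$, so also $w_{\M}\le2\sqrt k$ for small $\delta$.

Choose a unit vector $\zeta\perp\Phi E$ depending only on $\Phi|_E$. The component of $\Phi^T\zeta$ in $E^\perp$ is Gaussian with covariance $I/m$, in dimension $n-k-1\ge n/2$. With probability at least $1-2e^{-cm}$, its length is at least $\frac12\sqrt{n/m}$ and $\|\Phi|_E\|\le3$. Then $\langle\zeta,\Phi\nu_j\rangle\ge\frac14\sqrt{n/m}$ for some $j$. If $\Phi$ is bi-Lipschitz on $\M$, then $\zeta$ is normal to $\Phi(\M)$ at $\Phi x_j$, and letting $x\to x_j$ in $S$ shows that $1/\rho(\Phi(\M),\Phi x_j)\ge\langle\zeta,\Phi\nu_j\rangle/9$. Hence $\rch(\Phi(\M))\le36\sqrt{m/n}$, which proves (c).

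\subsection{Part (b)}

Fix any $0<\alpha<\beta\le\pi/2$, for now unrelated to $l$ and $u$. Put
\[
\kappa=\frac\beta\alpha,\qquad R=\frac{\sin\alpha}{\sin\beta}<1,\qquad D=\kappa R=\frac{\sinc\alpha}{\sinc\beta}>1,\qquad r(t)=R\,q_\kappa(t).
\]
By \eqref{eq:q}, $r$ decreases from $D$ to $1$ on $[0,\alpha]$. We first construct a piecewise smooth map on a curve of reach $1$, with constants $1$ and nearly $D$, whose image has $\mu$-reach at most $R$.

\medskip\noindent{\bf The curve and the map.}
Let $\mathcal C\subset\R^2$ consist of the \emph{small arc} $x(t)=(\sin t,\cos t-\cos\alpha)$, $|t|\le\alpha$, the two tangent \emph{segments}
\[
y_\pm(s)=\big(\pm(\sin\alpha+s\cos\alpha),\,-s\sin\alpha\big),\qquad0\le s\le s_0,
\]
and the \emph{large arc}, of radius $1+s_0\cot\alpha$, that joins their far ends tangentially from below. This curve bounds the convex hull of two discs of radius at least $1$. At each of its points both open tangent unit discs miss it, so its reach is $1$.

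Define $f:\mathcal C\to\R^3$ on the small arc by
\[
f(x(t))=R\,(\sin\kappa t,\ \cos\kappa t-\cos\beta,\ 0),
\]
and at the remaining points $y=(y_1,y_2)$ by
\[
f(y)=\big(\varphi(y_1),\ Ry_2,\ \sqrt{D^2-R^2}\,y_2\big).
\]
Here $\varphi$ is odd and continuous, with slope $1$ on $[-\sin\alpha,\sin\alpha]$ and slope $D$ elsewhere. The two formulas agree at $x(\pm\alpha)$.

\medskip\noindent{\bf The bi-Lipschitz constants.}
The chord from $x(t)$ to $x(t')$ is stretched by $r(|t-t'|/2)\in[1,D]$. A chord with both ends off the small arc is also stretched by a factor in $[1,D]$, by the second formula. The map $f$ differs from a similarity of ratio $D$ by an amount bounded independently of $s_0$. Hence chords between the two arcs are stretched by $D+O(1/s_0)$.

By symmetry, it remains to treat $x=x(t)$ and $y=y_+(s)$. Put $\omega=(\alpha-t)/2\in[0,\alpha]$, $L=2\sin\omega$, and
\[
H=\sin\alpha-\sin t,\quad V=\cos t-\cos\alpha,\quad H'=\sin\alpha-R\sin\kappa t,\quad V'=R(\cos\kappa t-\cos\beta).
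\]
Then $H,V\ge0$ and $H^2+V^2=L^2$. Direct expansion gives
\begin{align}
\|y-x\|^2&=L^2+2s\,(H\cos\alpha+V\sin\alpha)+s^2,\label{eq:src}\\
\|f(y)-f(x)\|^2&=r(\omega)^2L^2+2s\,(DH'\cos\alpha+RV'\sin\alpha)+D^2s^2.\label{eq:img}
\end{align}
The product formula for a difference of cosines shows that $RV'=r(\omega)\,r(\alpha-\omega)\,V\in[V,D^2V]$. Also $H'=\sin\alpha-r(|t|)\sin t$, so $H'\in[H,DH]$ for $t\le0$, and $H'\le H$ for $t>0$. Comparing \eqref{eq:src} and \eqref{eq:img} term by term, the stretch is at most $D$ for all $t$, and at least $1$ for $t\le0$.

Now let $t>0$, so that $\omega<\alpha/2$. Put
\[
Q=r(\alpha/2)^2=\frac{1+\cos\alpha}{1+\cos\beta}.
\]
Then $1\le Q\le r(\omega)^2\le D^2$ and $\cos\alpha-Q\cos\beta=Q-1$. The ratio $\cos\kappa\theta/\cos\theta$ decreases on $[0,\alpha]$, so
\[
H'=D\int_t^\alpha\cos\kappa\theta\,d\theta\ge D\,\frac{\cos\beta}{\cos\alpha}\,H.
\]
It follows that $(H-DH')\cos\alpha\le(\cos\alpha-D^2\cos\beta)H\le(Q-1)L$. Subtracting \eqref{eq:src} from \eqref{eq:img},
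\[
\|f(y)-f(x)\|^2-\|y-x\|^2\ge(Q-1)(L^2-2sL+s^2)\ge0.
\]
Thus, for any $D'>D$ and large enough $s_0$, the map $f$ has constants $1$ and $D'$ on $\mathcal C$.

\medskip\noindent{\bf An empty ball.}
The image of the small arc lies on the sphere of radius $R$ about $z=(0,-R\cos\beta,0)$. The image of each segment is straight and leaves this sphere strictly outward, because its velocity has radial component
\begin{equation}\label{eq:out}
D\cos\alpha\sin\beta-R\sin\alpha\cos\beta\ge R\sin(\beta-\alpha)>0.
\end{equation}
For large $s_0$, the image of the large arc is far from $z$. Hence $\dist(z,f(\mathcal C))=R$, and $\Gamma(z)$ contains the two points $(\pm\sin\alpha,0,0)$. Their midpoint is at distance $R\cos\beta$ from $z$, so $\slope(z)\le\mu$.

\medskip\noindent{\bf Smoothing.}
Fix $s_0$. Let $\gamma$ be the periodic arclength parametrization of $\mathcal C$, and let $F=f\circ\gamma$. Near each of its finitely many break points $t_0$, we can write
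\[
F(t)=F_-(t)+\max(t-t_0,0)\,W(t),
\]
where $F_-$ and $W$ are smooth and $W(t_0)$ is the jump of $F'$. At the two ends of the small arc, we orient the parameter so that $F_-$ is the continuation of the circular piece. Replace $\max(s,0)$ by a smooth function $\psi(s)$ that vanishes for $s\le0$, equals $s$ for $s\ge\delta$, and satisfies $0\le\psi'\le1+\delta$. This produces a smooth curve $F_\delta$ that tends to $F$ uniformly as $\delta\to0$. On the modified interval, $F_\delta'$ is within $O(\delta)$ of the segment joining the one-sided derivatives of $F$ at $t_0$.

The image of the small arc is unchanged. By \eqref{eq:out}, $\langle W,F_--z\rangle>0$ near its ends, so $F_\delta$ still avoids $B(z,R)$ for small $\delta$. The image of $F_\delta$ therefore has $\mu$-reach at most $R$.

\medskip\noindent{\bf Making the map linear.}
Let $\gamma_\delta$ be a mollification of $\gamma$, so that $\gamma_\delta\to\gamma$ in $C^1$ and $\|\gamma_\delta''\|\le1$. Choose $\eta_\delta>0$ so small that $\eta_\delta F_\delta\to0$ in $C^2$. Let $\M_\delta\subset\R^2\times\R^3$ be the curve $(\gamma_\delta,\eta_\delta F_\delta)$, which is smoothly embedded for small $\delta$, and let $\Phi_\delta(x,y)=y/\eta_\delta$. Then $\Phi_\delta(\M_\delta)$ is the image of $F_\delta$. We claim that, as $\delta\to0$,
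\[
\rch(\M_\delta)\ge1-o(1),\qquad\Phi_\delta\text{ has constants }1-o(1)\text{ and }D'+o(1)\text{ on }\M_\delta.
\]

By compactness and \eqref{eq:federer}, it is enough to check the relevant quotients along sequences with $\delta\to0$ in which the two parameters $t\ne t'$ converge. If their limits differ, the quotients converge to those of $\mathcal C$ and $f$.

If the limits coincide, the chord of $\M_\delta$ has length $(1+o(1))|t-t'|$. By Taylor's theorem, its distance from the tangent line is at most $(1+o(1))|t-t'|^2/2$, which gives the bound on the reach. The difference quotients of $F_\delta$ accumulate only on the segment joining the one-sided derivatives of $F$ at the common limit. Every point of that segment is a limit of difference quotients of $F$, and so has length in $[1,D']$. This proves the claim.

\medskip\noindent{\bf Completing the construction.}
For $k\ge2$, take the product of $\M_\delta$ with the unit sphere in $\R^k$, and let the map act as the identity on the new coordinates. Nearest points in a product are found factor by factor. So the bounds on the reach and on the $\mu$-reach persist, as do the bi-Lipschitz constants.

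Finally, let $l<u$ be given. Let $\alpha_*$ be the solution of \eqref{eq:alpha} if $u/l<\beta/\sin\beta$, and let $\alpha_*=0$ otherwise. For $\alpha\in(\alpha_*,\beta)$ we have $D<u/l$, so we may take $D'<u/l$. For small $\delta$, multiplying the linear map by a suitable factor $l(1+o(1))$ makes it satisfy \eqref{eq:bilip}, and then
\[
\frac{\rch_\mu(\Phi(\M))}{\rch(\M)}\le\frac{l\sin\alpha}{\sin\beta}+o(1).
\]
Letting $\delta\to0$ and then $\alpha\downarrow\alpha_*$ proves (b).

\end{document}
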